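# A Converse Theorem for Accessible Discrete-Time Polynomial Switched Systems with Multiple Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when slow switching keeps a discrete-time polynomial switched system with multiple equilibria bounded under disturbances of every amplitude. We assume that the equilibria are locally attractive, that no unforced subsystem has an identically singular Jacobian, and that one subsystem is accessible from the disturbance, which may be scalar and may enter nonlinearly. Then some dwell time gives uniform boundedness if and only if a single polynomial change of coordinates turns all subsystems into cascades of stable linear systems. For this class, the known sufficient conditions in terms of multiple Lyapunov functions are therefore necessary, the functions can be taken to be sums of squares, and the existence of a dwell time is decidable for rational data. The proof rests on an input-output theorem that needs none of the three assumptions: if a discrete-time polynomial system started at an equilibrium has uniformly bounded output for each input amplitude, then its Volterra series has finite degree.

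## I. Introduction

Many controllers are assembled from a library of simpler ones, each of which regulates the plant to its own operating point. Gait libraries for walking robots are a typical instance [1]. The closed loop is then a switched system whose subsystems have different equilibria. Its solutions cannot be expected to converge while switching persists, and the basic requirement is that they remain bounded.

For subsystems with a common equilibrium, an average dwell time together with comparable Lyapunov functions gives stability [2] and input-to-state stability (ISS) [3]. Boundedness without a common equilibrium was obtained in [4]. Veer and Poulakakis [5] added disturbances. They assume that the subsystems have exponentially decreasing ISS-Lyapunov functions whose ratios are bounded at infinity, and they prove that one average dwell time then gives ultimate boundedness for disturbances of every amplitude.

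This leaves open which libraries admit such a dwell time, whether the ratio condition can be avoided, and how the functions can be found. Affine subsystems are treated through their linear parts in [6], and sum-of-squares conditions that suffice for polynomial subsystems appear in [7]. The closest converse theorem is that of Della Rossa and Tanwani [8]. It concerns unforced continuous-time systems with a common equilibrium, and it starts from a trajectory estimate that is exponential in the number of switches, rather than from boundedness.

This paper answers these questions for discrete-time polynomial subsystems, under an accessibility and a nondegeneracy assumption. If the equilibria are locally attractive, boundedness under one dwell time forces a cascade structure that is shared by all subsystems. The hypotheses of [5], incremental stability and a decision procedure follow. If every subsystem is accessible, the admissible average dwell times greater than $n-1$, where $n$ is the state dimension, are exactly those of a switched linear system.

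The main step concerns a single system. Sontag [9, Sec. 6.3] showed that a finitely realizable polynomial response map is realized by a cascade of linear systems exactly when its Volterra series has finite degree. We prove that boundedness at every input amplitude already implies finite degree. It is classical that large noise can make polynomial autoregressions explode (see, e.g., [10]), but we know of no earlier characterization for general input channels. The input is essential, since a globally contracting polynomial automorphism can have iterates of unbounded degree [11]. Discrete time is essential too. Globally asymptotically stable polynomial vector fields need not have polynomial Lyapunov functions [12], and this stability property is undecidable [13].

We use the algebraic framework of [9]. Weighted degrees are a standard tool in polynomial dynamics [14], and Lemma 4 adapts the argument of the Kolchin–Ostrowski theorem [15].

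Section II states the results. Section III gives the constructions and bounds used in the proofs, which are in Section IV and the appendices. Section V contains the decision procedure and examples, and Section VI concludes.

### Notation

The Euclidean norm is $\|\cdot\|$, and $\|d\|_\infty=\sup_k\|d_k\|$. For a multi-index $a$, $|a|$ is the sum of its entries. For a polynomial $P$, $\|P\|_1$ and $\|P\|_2$ are norms of the coefficient vector, and $\deg0=-\infty$. Subalgebras contain the constants. A polynomial map is *dominant* if composition with it is injective on polynomials. Equivalently, its image has nonempty interior, or its Jacobian has full row rank somewhere. *Polynomial coordinates* are given by a polynomial map of $\mathbb R^n$ with a polynomial inverse. A matrix is *Schur* if its spectral radius is less than one. The letter $C$ denotes constants, at least $1$, that may change from line to line.

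## II. Main Results

### A. Switched Discrete Systems

Let $\mathcal P$ be a finite index set. For $p\in\mathcal P$, let $f_p:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be polynomial, put $g_p=f_p(\cdot,0)$, and let $x_p^*$ be a fixed point of $g_p$. A switching signal $\sigma:\mathbb Z_+\to\mathcal P$ defines the system

$$x_{k+1}=f_{\sigma(k)}(x_k,d_k).\tag{1}$$

Subsystem $p$ is *accessible* if the set of states that it can reach from $x_p^*$ has nonempty interior. We use two assumptions.

- **(A1)** At least one subsystem, say $p=1$, is accessible.
- **(A2)** For each $p$, the Jacobian determinant of $g_p$ is not identically zero.

Both hold if one linearization at an equilibrium is controllable from $d$ and all these linearizations have invertible state matrices.

**Definition 1.** A signal has *dwell time* $\tau$ if each maximal interval on which it is constant has length at least $\tau$. The class $\mathcal S(N_0,N_{\rm a})$, with $N_{\rm a}>0$, consists of the signals with at most $N_0+K/N_{\rm a}$ switches in each interval of length $K$. System (1) is *uniformly bounded* over a class of signals if, for every $r>0$, $\|x_k\|$ has a finite bound valid for all $k$, all signals in the class, $\|x_0\|\le r$ and $\|d\|_\infty\le r$.

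**Definition 2.** The family has a *common stable cascade form* if there are polynomial coordinates $z=(z_1,\dots,z_s)$, divided into vector blocks and independent of $p$, in which subsystem $p$ reads

$$z_i^+=A_{p,i}z_i+h_{p,i}(z_1,\dots,z_{i-1},d),\qquad i=1,\dots,s,\tag{2}$$

with Schur matrices $A_{p,i}$ and polynomial maps $h_{p,i}$.

The hypotheses of [5, Theorem 1] ask for functions $V_p$ such that, for all $p,q,x,d$,

$$\begin{gathered}\underline\gamma(\|x-x_p^*\|)\le V_p(x)\le\overline\gamma(\|x-x_p^*\|),\\ V_p(f_p(x,d))\le\lambda V_p(x)+\gamma(\|d\|),\\ \limsup_{\|x\|\to\infty}V_q(x)/V_p(x)<\infty,\end{gathered}\tag{3}$$

where $0<\lambda<1$ and $\underline\gamma,\overline\gamma,\gamma$ are of class $\mathcal K_\infty$.

**Theorem 1.** *Under (A1) and (A2), the following are equivalent.*

*(i) Each $x_p^*$ is locally attractive for $g_p$, and for some $\tau$ system (1) is uniformly bounded over the signals with dwell time $\tau$.*

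*(ii) The family has a common stable cascade form.*

*(iii) There are sum-of-squares polynomials $V_p$ satisfying (3).*

*(iv) There are continuous functions $V_p$ satisfying (3).*

*(v) There is $\overline N_{\rm a}$ with the following property. For each $N_0\ge1$ there are $C$ and $\varrho\in(0,1)$ such that, for all $\sigma\in\mathcal S(N_0,\overline N_{\rm a})$,*

$$\|x_k\|\le C\varrho^k(1+\|x_0\|)^C+C(1+\|d\|_\infty)^C,\tag{4}$$

$$\|x_k-x_k'\|\le C(1+r)^C\big(\varrho^k\|x_0-x_0'\|+\|d-d'\|_\infty\big).\tag{5}$$

*In (5), both solutions use the same signal, and $r$ bounds the norms of $x_0,x_0',d,d'$.*

The substance of the theorem is (i)$\Rightarrow$(ii). Statement (i) involves no rate and no comparison between subsystems, yet it yields a polynomial ultimate bound and incremental stability. For a single system satisfying (A1) and (A2), all five statements are equivalent to ISS, because ISS implies (i) and follows from (iv) [16].

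The diagonal blocks of (2) also determine how slow the switching must be. Consider

$$\zeta_{k+1}=A_{\sigma(k)}\zeta_k,\qquad A_p=\operatorname{diag}(A_{p,1},\dots,A_{p,s}).\tag{6}$$

**Corollary 1.** *Assume (A2), and suppose that for every $p$ the states reachable by subsystem $p$ from $x_p^*$ in $\nu$ steps have nonempty interior. Let $N_0\ge1$ and $N_{\rm a}>\nu-1$. Then (1) is uniformly bounded over $\mathcal S(N_0,N_{\rm a})$ if and only if it has a common stable cascade form for which (6) is uniformly exponentially stable over $\mathcal S(N_0,N_{\rm a})$. In that case (4) and (5) hold over this class.*

If all subsystems are accessible, one can always take $\nu=n$, by Lemma 1 below.

### B. Input-Output Maps

Theorem 1 is derived from a result that needs neither (A1), (A2) nor attractivity. Consider

$$x_{k+1}=f(x_k,d_k),\qquad y_k=H(x_k),\qquad x_0=x^*=f(x^*,0),\tag{7}$$

where $x_k\in\mathbb R^n$, $f$ is polynomial of degree at most $D\ge1$, and $H$ is a scalar polynomial.

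**Theorem 2.** *The following are equivalent.*

*(i) For every $r>0$, $\sup\{|y_k|:k\ge0,\ \|d\|_\infty\le r\}<\infty$.*

*(ii) The map $d\mapsto y$ is realized by a single stable cascade of the form (2), possibly of another dimension, with an affine output and started at its equilibrium.*

*In that case, for every $k$, $y_k$ has degree at most $D^n\deg H$ in $(d_0,\dots,d_{k-1})$.*

The bound is attained by the scalar chain $z_1^+=d^D$, $z_{i+1}^+=z_i^D$, with output $z_n$.

### C. Switched Continuous Systems

The ISS system $\dot x=-x-x^3+d$ is not a cascade of linear systems, so Theorem 1 does not extend to all polynomial vector fields. It does extend to libraries whose members are individually cascades.

**Corollary 2.** *Suppose that each system $\dot x=f_p(x,d)$ has the form (2), with $\dot z_i$ in place of $z_i^+$ and with Hurwitz $A_{p,i}$, in polynomial coordinates and blocks that may depend on $p$. Suppose that the linearization of one subsystem at its equilibrium is controllable. Then the following are equivalent.*

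*(i) The switched system is uniformly bounded for some dwell time.*

*(ii) The coordinates and blocks can be chosen independently of $p$.*

*(iii) There are sum-of-squares polynomials satisfying (3), with its second line replaced by $\frac{\partial V_p}{\partial x}f_p\le-\lambda V_p+\gamma(\|d\|)$, $\lambda>0$.*

## III. Series Constructions and Explicit Bounds

### A. Series Constructions

In (7), let $u_0$ denote the latest disturbance value, $u_1$ the one before it, and so on. Put

$$F_0=x^*,\qquad F_{k+1}(u_0,\dots,u_k)=f(F_k(u_1,\dots,u_k),u_0).$$

Let $\pi_k$ set $u_j=0$ for all $j\ge k$. Since $x^*$ is an equilibrium, $\pi_kF_{k+1}=F_k$. Hence each $H\in\mathbb R[x]$ has a formal *Volterra series* $\hat H=\sum c_\alpha u^\alpha$, defined by $\pi_k\hat H=H\circ F_k$. Here $\alpha=(\alpha_0,\alpha_1,\dots)$ is a finitely supported sequence of blocks in $\mathbb Z_+^m$.

These series form an integral domain $\mathcal V$. It is a quotient of $\mathbb R[x]$, so its transcendence degree is at most $n$. Expanding $H(f(x,u_0))$ in $u_0$ shows that every $P\in\mathcal V$ is a finite sum

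$$P=\sum_a u_0^a\,(T_aP)(u_1,u_2,\dots),\qquad T_aP\in\mathcal V,\qquad \deg T_aP\le\deg P-|a|.\tag{8}$$

Let $M_r(P)$ be the supremum of $|\pi_kP|$ over all $k$ and all arguments with entries in $[-r,r]$. Define

$$\mathcal R=\{P\in\mathcal V:M_r(P)<\infty\text{ for all }r\}.$$

This is a subalgebra. Interpolation in $u_0$ shows that it is invariant under every $T_a$.

**Lemma 1.** *(a) The map $\pi_n$ is injective on $\mathcal V$. (b) If $P\in\mathcal V$ has finite degree, then $\deg P=\deg\pi_nP$.*

Part (a) is standard in the theory of [9]. Both parts are proved in Appendix A.

**Remark 1.** Two elementary facts will be used repeatedly.

First, elements whose parts of highest weight are algebraically independent are themselves algebraically independent, as one sees by taking the highest part of a relation. Likewise, elements whose leading exponents for a monomial order are linearly independent are algebraically independent.

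Second, let $\Gamma$ be a vector space of block sequences that has dimension at most $n$ and is invariant under the left shift. By the Cayley–Hamilton theorem, its elements are determined by their first $n$ blocks. The shift is nilpotent on its finitely supported elements, so these satisfy $\alpha_j=0$ for $j\ge n$.

### B. Bounds on Coefficients

Suppose that no monomial of a polynomial $P$ is a proper multiple of $u^\alpha$. Then its coefficient $c_\alpha$ satisfies the Chebyshev inequality

$$|c_\alpha|\le(2/r)^{|\alpha|}\sup_{[-r,r]^N}|P|.\tag{9}$$

Indeed, after each variable is replaced by $r\cos t_i$, the Fourier coefficient at frequency $\alpha$ is $c_\alpha(r/2)^{|\alpha|}$.

For polynomials of degree at most $e$, we have

$$\|P\|_2\le C_e\sup_{[-1,1]^N}|P|,\tag{10}$$

with $C_e$ independent of $N$. To see this, let $a+ib$ lie on the complex unit torus. The supremum bounds the bivariate polynomial $P(sa+tb)$ on $|s|+|t|\le1$, and hence, up to a factor $C_e$, at $(s,t)=(1,i)$. Now apply Parseval's identity.

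We also use the standard bound, for a fixed cube $B$ in a fixed dimension,

$$\|P\|_1\le C^{\deg P}\sup_B|P|.\tag{11}$$

Lower bounds will come from the next lemma, proved in Appendix A. It does not require finite generation.

**Lemma 2.** *Let $y,y'$ be finite lists of variables, $\mathcal A\subseteq\mathbb R[y]$ a subalgebra, and $\psi:\mathcal A\to\mathbb R[y']$ an injective algebra homomorphism. There is $C$ such that all nonzero $P\in\mathcal A$ satisfy*

$$\deg P\le C\deg\psi(P),\qquad \|P\|_1\le C^{\deg\psi(P)}\|\psi(P)\|_1.$$

### C. Explicit Lyapunov Functions

Suppose that (2) holds, and let the integer $J\ge1$ bound the degrees of all $h_{p,i}$. Give weight $1$ to the entries of $d$ and weight $J^i$ to those of $z_i$. Composition with any $f_p$ then does not increase weighted degree.

Put $e=J^s$. Let $\xi(x)$ list the nonconstant monomials in $z$ of weighted degree at most $e$, and put $\xi_p^*=\xi(x_p^*)$. There are matrices $G_p$ with

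$$\xi(g_p(x))-\xi_p^*=G_p(\xi(x)-\xi_p^*).$$

Every orbit of $g_p$ converges to $x_p^*$, and the vectors $\xi(x)-\xi_p^*$ span the whole space. So $G_p$ is Schur. Choose $S_p\succ0$ and $\lambda_0\in(0,1)$ with $G_p^{\rm T}S_pG_p\preceq\lambda_0^2S_p$, and define

$$V_p(x)=(\xi(x)-\xi_p^*)^{\rm T}S_p(\xi(x)-\xi_p^*).\tag{12}$$

These are sums of squares. Since $\xi$ contains the coordinates $z$, the first and third lines of (3) hold.

The vector $\xi$ also contains the $(e/J^i)$-th power of each entry of $z_i$. A monomial of weighted degree at most $e-j$ is therefore bounded by $(1+\|\xi\|)^{1-j/e}$. With $U=\sqrt{V_p(x)}$, Young's inequality gives

$$\begin{aligned}\sqrt{V_p(f_p(x,d))}&\le\lambda_0U+C\sum_{j=1}^e\|d\|^j\big(1+U^{1-j/e}\big)\\&\le\tfrac{1+\lambda_0}2U+C\big(\|d\|+\|d\|^e\big).\end{aligned}\tag{13}$$

Squaring and using Young's inequality again gives the second line of (3).

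## IV. Proofs

### A. Input-Output Maps

The idea is to discount a disturbance of age $j$ by the weight $\theta^j$, and to raise $\theta$ continuously from $0$ to $1$. Boundedness will prevent old disturbances from ever entering the terms of highest weight.

Regard $n$ consecutive steps as one step, with a correspondingly larger $m$. This regroups the variables without changing $\mathcal R$ or any degree. By Lemma 1(a), *$\pi_1$ is now injective*. We keep this convention until finiteness of the degree has been proved.

Choose $\omega_1,\dots,\omega_m\in[1,2]$ linearly independent over $\mathbb Q$, and put

$$[a]=\sum_i\omega_ia_i,\qquad [\alpha]_\theta=\sum_j\theta^j[\alpha_j].$$

For $0\ne P\in\mathcal R$ and $k\ge1$, let $v_k^\theta(P)$ be the largest weight $[\alpha]_\theta$ of a monomial of $\pi_kP$. It is nondecreasing in $k$, and (8) gives

$$v_{k+1}^\theta(P)=\max\{[a]+\theta v_k^\theta(T_aP):T_aP\ne0\}.$$

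Call $\theta\in(0,1]$ *stationary* if $v_{n+1}^\theta=v_n^\theta$ on $\mathcal R\setminus\{0\}$. The recursion then gives $v_k^\theta=v_n^\theta$ for all $k\ge n$.

For $\theta\in[0,1)$, write $\alpha\prec_\theta\beta$ if $[\alpha]_t<[\beta]_t$ for all $t>\theta$ sufficiently close to $\theta$. The polynomial $t\mapsto[\alpha]_t$ determines $\alpha$, so this is a total monomial order.

**Lemma 3.** *Let $\theta=0$, or let $\theta\in(0,1)$ be stationary. For every nonzero $P\in\mathcal R$, the $\prec_\theta$-leading monomial of $\pi_{n+1}P$ does not involve $u_n$.*

The proof, which is where boundedness enters, is in Appendix B.

**Proof of Theorem 2.** Statement (ii) implies (i) by induction over the blocks. Assume (i), which says that $\hat H\in\mathcal R$.

*Step 1: every element of $\mathcal R$ has finite degree.* Let $\theta$ be as in Lemma 3. We show that every slightly larger $\theta'$ is stationary.

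Let $t$ be the transcendence degree of $\mathcal R$. We may assume $t\ge1$, since otherwise $\mathcal R=\mathbb R$. The polynomials of degree at most $N$ in a transcendence basis form a space of dimension $\binom{N+t}t$. Its image under the injective map $\pi_{n+1}$ has that many distinct $\prec_\theta$-leading exponents, all of size $O(N)$. A subspace of dimension less than $t$ contains only $O(N^{t-1})$ such lattice points. Hence there are $P_1,\dots,P_t\in\mathcal R$ for which the leading exponents of the $\pi_{n+1}P_i$ are linearly independent.

For $\theta'>\theta$ close to $\theta$, these leading terms are the parts of highest $\theta'$-weight. By Lemma 3 they do not involve $u_n$. Suppose that $v_{n+1}^{\theta'}(Q)>v_n^{\theta'}(Q)$ for some $Q\in\mathcal R$. The highest part of $\pi_{n+1}Q$ then involves $u_n$, so it is transcendental over $\mathbb R(u_0,\dots,u_{n-1})$. By Remark 1, $P_1,\dots,P_t,Q$ are algebraically independent, which is impossible. Thus $\theta'$ is stationary.

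The stationary values are closed in $(0,1]$, because each $v_k^\theta(P)$ is continuous in $\theta$. They contain an interval to the right of $0$, and an interval to the right of each stationary $\theta<1$. Therefore $1$ is stationary, and $\deg P\le v_n^1(P)<\infty$ for all nonzero $P\in\mathcal R$.

Return now to the original time step. Lemma 1(b) gives $\deg\hat H=\deg(H\circ F_n)\le D^n\deg H$.

*Step 2: realization.* This construction is of the kind used in [9, Sec. 6.3]. By Lemma 1(a), the spaces $\mathcal R(i)=\{P\in\mathcal R:\deg P\le i\}$ are finite-dimensional. For $1\le i\le\deg\hat H$, let $z_i$ be a list of series without constant term that extends a basis of $\mathcal R(i-1)$ to a basis of $\mathcal R(i)$. Evaluate these series at $(d_{k-1},\dots,d_0,0,\dots)$. By (8), their values obey a cascade of the form (2), started at the equilibrium $0$. The output $y_k$ is affine in these values.

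*Step 3: stability.* Let $P\in\mathcal R(i)$ have no constant term. The coefficients of the polynomials $\pi_nT_0^{jn}P$, $j\ge0$, are coefficients of distinct monomials of $P$. By (10),

$$\sum_j\|\pi_nT_0^{jn}P\|_2^2<\infty.$$

Since $\pi_n$ is injective, $T_0$ is Schur on the elements of $\mathcal R(i)$ without constant term. The diagonal blocks of the cascade are therefore Schur. ∎

### B. Switched Discrete Systems

A *word* $w$ is a finite sequence of indices in $\mathcal P$. Let $f_w(x,u)$ be the state reached from $x$ along $w$, where $u$ collects the disturbance values, and put $g_w=f_w(\cdot,0)$. In the word $ww'$, the part $w'$ is applied first. For $P\in\mathbb R[x]$, write

$$P\circ f_w=\sum_au^aT_a^wP,\qquad\text{so that}\qquad T^{ww'}_{(a,a')}=T^{w'}_{a'}T^w_a.\tag{14}$$

By (A2), each $T_0^w$ is an injective algebra homomorphism. Given $\tau$, a word is *admissible* if it is a concatenation of constant words $p^L$ with $L\ge\tau$. Consider the following property.

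- **(F)** For some $\tau$, every admissible $w$ and every real fixed point $\bar x$ of $g_w$, the state coordinates of the system $x^+=f_w(x,u)$ have Volterra series of finite degree at $\bar x$.

**Proposition 1.** *Assume (A1), (A2) and (F), and let each $x_p^*$ be locally attractive. Then the family has a common stable cascade form.*

We first fix the setting of the proof. Enlarge $\tau$ so that $\tau\ge n$, and put $b=1^\tau$. By (A1) and Lemma 1(a), $f_b(x_1^*,\cdot)$ is dominant. Let $\deg_bP$ be the degree of the Volterra series of $P\in\mathbb R[x]$ for $f_b$ at $x_1^*$. It is finite by (F). The spaces $\{P:\deg_bP\le e\}$ are finite-dimensional by dominance, and

$$\deg_bT_a^bP\le\deg_bP-|a|.\tag{15}$$

Thus $T_0^b$ is bijective on each of these spaces, and the iterates $g_b^k$ have bounded degree. These iterates converge pointwise to $x_1^*$ on an open set. Their coefficients therefore converge, and

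$$g_b^k\to x_1^*\quad\text{uniformly on compact sets.}\tag{16}$$

Call a subalgebra $\mathcal C\subseteq\mathbb R[x]$ *invariant* if $T_a^p\mathcal C\subseteq\mathcal C$ and $T_0^p\mathcal C=\mathcal C$ for all $p,a$. For such an algebra, put

$$E_w=\{P\in\mathbb R[x]:T_a^wP\in\mathcal C\text{ for all }a\ne0\}.$$

This is a real vector space containing $\mathcal C$.

**Lemma 4.** *Elements of $E_b$ that are linearly independent modulo $\mathcal C$ are algebraically independent over $\mathcal C$. In particular, $\dim E_b/\mathcal C\le n$.*

The proof is in Appendix C.

**Proof of Proposition 1.** We build the blocks one at a time, starting from $\mathcal C=\mathbb R$. Let $\mathcal C\ne\mathbb R[x]$ be invariant. Injectivity of $T_0^w$ gives

$$T_0^wP\in\mathcal C\ \Longrightarrow\ P\in\mathcal C.\tag{17}$$

From (14) and (17),

$$E_{ww'}\subseteq E_w,\qquad T_0^wE_{ww'}\subseteq E_{w'}.\tag{18}$$

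*Step 1: $E_w\ne\mathcal C$ for every admissible $w$.* Let $\tilde w=wb^{k+1}$ with $k$ large. By (16), $g_{\tilde w}$ maps the closed unit ball about $g_w(x_1^*)$ into itself, so it has a fixed point $\bar x$ there. The point $g_b^k(\bar x)$ is close to $x_1^*$, so $f_b(g_b^k(\bar x),\cdot)$ is dominant by the rank criterion. By (A2), $f_{\tilde w}(\bar x,\cdot)$ is dominant too.

Every nonzero polynomial thus has a nonzero Volterra series for $f_{\tilde w}$ at $\bar x$, and its degree is finite by (F). Choose $P\notin\mathcal C$ for which this degree is least. For $a\ne0$, the series of $T_a^{\tilde w}P$ has smaller degree, so $T_a^{\tilde w}P\in\mathcal C$. Hence $P\in E_{\tilde w}\subseteq E_w$.

*Step 2: a space common to all words.* Let $E$ be the intersection of the $E_w$ over all admissible words. Choose an admissible $w$ minimizing $\dim E_w/\mathcal C$. The minimum is finite by Lemma 4. By (18), $E_{ww'}=E_w$ for all admissible $w'$, and so $T_0^wE_w\subseteq E$. Step 1 and (17) give $E\ne\mathcal C$.

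For every admissible $w$, (18) also gives $T_0^wE\subseteq E$. The map $T_0^w$ is bijective on $\mathcal C$ and injective on the finite-dimensional space $E/\mathcal C$. Therefore $T_0^wE=E$.

*Step 3: removal of the dwell time.* For $P\in E$ and $p\in\mathcal P$,

$$T_0^{p^\tau}T_a^pP=T_{(a,0)}^{p^{\tau+1}}P.$$

If $a\ne0$, the right side lies in $\mathcal C$, so $T_a^pP\in\mathcal C$ by (17). If $a=0$, it lies in $E=T_0^{p^\tau}E$, so $T_0^pP\in E$ by injectivity.

Let $z_i$ represent a basis of $E/\mathcal C$. We have shown that

$$z_i\circ f_p=A_{p,i}z_i+h_{p,i},$$

where the entries of $h_{p,i}$ lie in $\mathcal C[d]$. By (17), $A_{p,i}$ is invertible, so $\mathcal C[z_i]$ is again invariant. By Lemma 4, the entries of $z_i$ are algebraically independent over $\mathcal C$.

After at most $n$ repetitions we reach $\mathbb R[x]$. The entries of $z$ are then algebraically independent generators of $\mathbb R[x]$, so they are polynomial coordinates, and (2) holds. Finally, perturb $x_p^*$ in the block $z_i$ only. With $d=0$, the perturbation of that block evolves by $A_{p,i}$. Local attractivity makes this matrix Schur. ∎

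**Proof of Theorem 1.** *(i)$\Rightarrow$(ii).* The periodic repetition of an admissible word has dwell time $\tau$. Theorem 2, applied to $f_w$, gives (F). Now apply Proposition 1.

*(ii)$\Rightarrow$(iii)$\Rightarrow$(iv).* The functions were constructed in Section III-C.

*(iv)$\Rightarrow$(i).* This is contained in [5], and the argument is short. Attractivity is immediate. The ratio condition and continuity give $V_q\le\mu V_p+C$ everywhere, for some $\mu\ge1$. Take $\tau$ with $\mu\lambda^\tau<1$. The values of the active function at successive switches obey $V^+\le\mu\lambda^\tau V+C(1+\gamma(r))$, so they are uniformly bounded. Between switches, use the second line of (3).

*(ii)$\Rightarrow$(v).* Since the $A_p$ are Schur, the argument of [2] with quadratic functions gives $\overline N_{\rm a}$ such that (6) is uniformly exponentially stable over each $\mathcal S(N_0,\overline N_{\rm a})$. Apply variation of constants to $z_1,\dots,z_s$ in turn. A polynomial function of quantities satisfying a bound of the form (4) again satisfies such a bound. So does its convolution with an exponentially decaying kernel, after $\varrho<1$ is increased. This proves (4).

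The same induction for differences proves (5), because a polynomial map has Lipschitz constant at most $C(1+R)^C$ on the ball of radius $R$. Both estimates pass from $z$ to $x$.

*(v)$\Rightarrow$(i).* Signals with dwell time $\tau\ge\overline N_{\rm a}$ lie in $\mathcal S(1,\overline N_{\rm a})$. Attractivity follows from (5). ∎

**Proof of Corollary 1.** Sufficiency, together with (4) and (5), follows by the induction just given.

Assume uniform boundedness. Constant signals belong to the class, and by accessibility the Volterra series of each subsystem determine polynomials uniquely. Step 3 of the proof of Theorem 2 therefore shows that each $x_p^*$ is attractive. Theorem 1 gives (2).

Let $W$ be the space of polynomials in $z$ of weighted degree at most $e$, as in Section III-C. For $Q\in W$, let $\|Q\|_*$ be the Euclidean norm of its nonconstant coefficients. Since $N_{\rm a}>\nu-1$, there is $K$ such that every segment $w$ of length $K$ of a signal in the class contains $e$ disjoint constant pieces of length $\nu$.

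We claim that $Q(f_w(x,\cdot))$ is nonconstant for every such $w$, every $x$ and every nonconstant $Q\in W$. Go backward through $w$, extracting coefficients by (14). In each piece, if the current polynomial is nonconstant, accessibility supplies a nonzero coefficient with $a\ne0$. This lowers the weighted degree. Everywhere else, take $a=0$, which preserves both nonconstant polynomials and nonzero constants. After at most $e$ pieces we reach a nonzero constant. So a nonconstant monomial in $u$ has a nonzero coefficient independent of $x$, which proves the claim.

Let $B$ be a compact set containing all unforced solutions from $x_0=0$. By compactness, there is $c>0$ such that

$$\|Q(f_w(x,\cdot))-Q(f_w(x,0))\|_2\ge c\|Q\|_*\tag{19}$$

for all these segments $w$, all $x\in B$ and all $Q\in W$.

Fix a signal in the class, an integer $N$ and an entry $P$ of $z$. Let $Q_j$ be $P$ composed with the unforced transition from time $jK$ to time $NK$. For $x_0=0$, the polynomial $d\mapsto P(x_{NK})$ has degree at most $e$, so (10) bounds its coefficients uniformly. Applying (19) to the monomials supported in each segment gives $\sum_{j=1}^N\|Q_j\|_*^2\le C$.

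Let $\Phi$ be the transition matrix of (6). The coefficients of $Q_j$ include the nonzero entries of the row of $\Phi(NK,jK)$ corresponding to $P$. Hence, uniformly in $N$ and the signal,

$$\sum_{j=1}^N\|\Phi(NK,jK)\|^2\le C.$$

In particular, $\|\Phi(jK,0)\|\le C$ for all $j$. Factoring at the smallest term of the sum gives $\|\Phi(NK,0)\|\le C/\sqrt N$. Choose $N$ to make this less than $1/2$. The class is shift-invariant, so uniform exponential stability follows. ∎

### C. Switched Continuous Systems

**Proof of Corollary 2.** Assume (i), and let $X_pP=(\partial P/\partial x)f_p$ on $\mathbb R[x,d]$. With the weights of Section III-C, taken in the coordinates of subsystem $p$, each polynomial lies in a finite-dimensional $X_p$-invariant space. The eigenvalues on these spaces, together with those of the linearizations, form a countable set. Choose $\Delta>0$ such that $\lambda\mapsto\exp(\lambda\Delta)$ is injective on this set. On each of the spaces, $X_p$ is then a polynomial in $\exp(\Delta X_p)$, by Hermite interpolation.

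The time-$\Delta$ maps for constant $d$ are polynomial in $(x,d)$ and invertible in $x$. By the choice of $\Delta$, sampling preserves controllability of the linearization [17]. Theorem 1 gives common cascade coordinates for these maps. The spaces

$$\operatorname{span}(z_i)+\mathbb R[z_1,\dots,z_{i-1},d]$$

are invariant under $\exp(\Delta X_p)$, and hence under $X_p$. The resulting diagonal blocks are Hurwitz because their sampled versions are Schur. This proves (ii).

Given (ii), use (12) with a continuous Lyapunov equation. The estimate leading to (13) proves (iii). Finally, (iii) implies (i) as in discrete time; see also [5, Theorem 2]. ∎

## V. Implementation Aspects

### A. Deciding the Existence of a Dwell Time

**Proposition 2.** *For families satisfying (A1) and (A2), with rational coefficients and equilibria, there is an algorithm that decides the statements of Theorem 1. In particular, ISS of a single such system is decidable.*

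**Proof.** Run two searches in parallel. Each individual test is a first-order statement over the reals, so it is decidable [18].

The first search tests, for $N=1,2,\dots$, whether (2) holds with Schur blocks in coordinates that have, together with their inverse, degree at most $N$. It stops exactly when (ii) holds.

The second search stops if the Jacobian of some $g_p$ at $x_p^*$ is not Schur. Otherwise it enumerates all words $w$ and integers $k\ge1$. It stops if $g_w$ has a real fixed point $\bar x$ with

$$\deg f_{w^k}(\bar x,\cdot)>(\deg f_w)^n.$$

If (ii) holds, these Jacobians are Schur, and the weights of Section III-C bound the degree in the disturbance along all words. By Lemma 1(b), the second search never stops. Conversely, if it never stops, then (F) and local attractivity hold, and Proposition 1 gives (ii). Exactly one search therefore stops. ∎

We make no claim about the efficiency of this procedure. Once the coordinates are known, (12) requires only linear Lyapunov equations. These functions are quadratic in $\xi$, so the analytical bounds of [5, Proposition 1] apply to them, with $\xi_p^*$ in place of $x_p^*$.

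### B. Examples

We write $\eta_i$ for the components of $x$.

*Example 1.* Let $d$ be scalar, and let

$$f_1(x,d)=\big(\tfrac12\eta_1+d,\ \tfrac12\eta_2+\eta_1+\eta_1^2\big),\qquad f_2(x,d)=x_2^*+A(x-x_2^*)+Bd,$$

where $A$ is invertible and Schur. Both subsystems are ISS, and (A1) and (A2) hold. If the entry $A_{12}$ is zero, then (2) holds with scalar blocks, and the system is uniformly bounded under arbitrary switching.

Conversely, suppose that a common cascade form exists, and let $P$ be an entry of $z_1$. The derivative of $P\circ f_1$ in $d$ is independent of $x$, so $\partial P/\partial\eta_1$ is constant. Thus $P=c\eta_1+q(\eta_2)$. The same reasoning applies to $P\circ g_1$, so

$$(1+2\eta_1)\,q'\big(\tfrac12\eta_2+\eta_1+\eta_1^2\big)$$

is constant. This forces $q'=0$. Hence $z_1$ is an affine function of $\eta_1$, and $A_{12}=0$. So for every $A_{12}\ne0$, however small, no dwell time gives uniform boundedness.

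*Example 2.* We show that the main hypotheses cannot be dropped.

(a) The system $x^+=(\frac12+d)x+d$ is bounded for each amplitude $r<\frac12$, but its Volterra series has infinite degree. Theorem 2 needs every amplitude.

(b) The map $f(x,d)=(\frac12\eta_1,(\frac12+\eta_1)\eta_2)$ satisfies (A2) and Theorem 1(i), but not (A1). Its Jacobian determinant is not constant, so it has no form (2).

(c) With $d\in\mathbb R^3$, consider

$$f_1=\big(\eta_2^2,\ 0,\ \tfrac12\eta_3+\eta_1+\eta_2\big)+d,\qquad f_2=\big(0,\ \eta_1^2,\ \tfrac12\eta_3+\eta_1+\eta_2\big)+d.$$

Here (A1) holds and (A2) fails. After two consecutive steps of one subsystem, $(\eta_1,\eta_2)$ depends only on the disturbance. So Theorem 1(i) holds with $\tau=2$.

Start at $(0,2,0)$ with $d=0$, and alternate for $N$ steps, beginning with $f_1$. One component reaches $2^{2^N}$, and $j\ge1$ steps later $\eta_3\ge2^{2^N-j+1}$. Functions satisfying (3) would grow by at most a factor exponential in $N$. Holding one subsystem would then return the state to a fixed compact set in $O(N)$ steps. Hence Theorem 1(iv) fails.

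## VI. Conclusions

For discrete-time polynomial families with locally attractive equilibria that satisfy (A1) and (A2), slow switching gives uniform boundedness at every disturbance amplitude exactly when the subsystems share a stable cascade form. Within this class, the Lyapunov conditions of [5] lose nothing as a test for the existence of a dwell time, and sums of squares suffice to meet them. A library in this class without a common cascade form can only be certified in a weaker sense, for example for a prescribed range of initial states and disturbances. Such finite-range problems, and general polynomial vector fields in continuous time, are not covered here.

## Appendix A

**Proof of Lemma 1.** (a) The prime ideals $I_k=\{H:H\circ F_k=0\}$ of $\mathbb R[x]$ decrease with $k$. A polynomial $H$ lies in $I_{k+1}$ exactly when all coefficients of $H(f(x,u_0))$ in $u_0$ lie in $I_k$. The chain is therefore constant after its first equality. It has at most $n$ strict inclusions, so $I_k=I_n$ for $k\ge n$.

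(b) Order the monomials by total degree and then lexicographically, starting with the variables in $u_0$. Every nonempty set of monomials of bounded degree has a largest element. Indeed, among those of top degree, take the one whose sorted list of variable indices is lexicographically least.

Thus each nonzero $P\in\mathcal V$ of finite degree has a leading exponent $\alpha$. Its left shift is the leading exponent of $T_{\alpha_0}P$. By Remark 1, these exponents span a shift-invariant space of dimension at most $n$, and so $\alpha_j=0$ for $j\ge n$. The leading monomial therefore survives in $\pi_nP$. ∎

**Proof of Lemma 2.** The quotient of $\mathbb R(y)[y']$ by the ideal generated by all $P-\psi(P)$ is $\mathbb R(y)\otimes_{\mathcal A}\mathbb R[y']$. It is nonzero. Indeed, since $\psi$ is injective, localization makes it a tensor product of nonzero vector spaces over the fraction field of $\mathcal A$.

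By the Nullstellensatz, there is a point $\zeta$, algebraic over $\mathbb R(y)$, with $P=\psi(P)(\zeta)$ for all $P\in\mathcal A$. Choose $0\ne q\in\mathbb R[y]$ such that every $q\zeta_i$ is integral over $\mathbb R[y]$.

Evaluation at any complex point $y$ extends to a homomorphism from the integral extension $\mathbb R[y][q\zeta]$ to $\mathbb C$. The image of $q\zeta_i$ is a root of a fixed monic polynomial with coefficients polynomial in $y$. It is therefore bounded by $C_1(1+\|y\|)^{C_1}$ for some $C_1$, and so is $|q(y)|$. Put $e=\deg\psi(P)$. Multiplying $P=\psi(P)(\zeta)$ by $q^e$ and evaluating gives

$$|q(y)^eP(y)|\le\|\psi(P)\|_1\,C_1^e(1+\|y\|)^{C_1e}.$$

Growth at infinity yields $\deg P\le C_1e$. Now restrict to a compact real cube on which $q$ has no zero, and apply (11). ∎

## Appendix B

**Proof of Lemma 3.** Recall that $\pi_1$ is injective. The constants $C$ below do not depend on $k$, $r$ or $P$.

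### Case (a): $\theta=0$

The order $\prec_0$ compares $[\alpha_0],[\alpha_1],\dots$ lexicographically. For $0\ne P\in\mathcal R$, let $a(P)$ maximize $[a]$ subject to $T_aP\ne0$. Put

$$LP=T_{a(P)}P,\qquad \alpha(P)=\big(a(P),a(LP),a(L^2P),\dots\big).$$

Write $\alpha^k(P)$ for the first $k$ blocks. Iterating (8) expresses $P$ as a polynomial in $u_0,\dots,u_{k-1}$ over the domain $\mathcal R$. Its leading exponent is $\alpha^k(P)$, and its leading coefficient is $L^kP$. Hence $L$ is multiplicative and $\alpha(PQ)=\alpha(P)+\alpha(Q)$.

Apply Remark 1 to sufficiently long truncations. It shows that the sequences $\alpha(P)$ span a shift-invariant space of dimension at most $n$. In particular, $\alpha^n(P)$ determines $\alpha(P)$.

With a new block of variables $y$, define

$$\iota(P)=u^{\alpha^n(P)}(\pi_1L^nP)(y),\qquad \iota'(P)=u^{\alpha^n(P)}(\pi_1L^{n+1}P)(y).$$

For fixed $\beta$, the set $\{L^nP:\alpha^n(P)=\beta\}\cup\{0\}$ is a vector space. The function $a(\cdot)$ is constant on its nonzero elements, so $L$ acts on it as one injective linear map $T_a$. Since $L$ is also multiplicative, $\iota(P)\mapsto\iota'(P)$ extends to an injective homomorphism on the algebra spanned by the $\iota(P)$.

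Lemma 2, applied to $\pi_{n+2}P\mapsto\pi_1P$, gives

$$\deg\iota'(P)\le\deg\pi_{n+2}P\le C\deg\pi_1P\le2C|a(P)|.\tag{20}$$

The last step holds because each monomial $u_0^a$ of $\pi_1P$ has $|a|\le[a]\le[a(P)]$. Applying Lemma 2 to $\iota(P)\mapsto\iota'(P)$, we obtain

$$\|\pi_1L^nP\|_1\le C^{|a(P)|}\|\pi_1L^{n+1}P\|_1.$$

Fix $P$, and put $s_k=\sum_{j<k}|a(L^jP)|$. Iteration gives

$$\|\pi_1L^{n+k}P\|_1\ge C^{-s_k}\|\pi_1L^nP\|_1.\tag{21}$$

For an upper bound, fix $y\in[-1,1]^m$ and $r\ge2$. Apply (9) to $(\pi_{n+k+1}P)(u_0,\dots,u_{n+k-1},y)$ at the exponent $\alpha^{n+k}(P)$. No proper multiple of this monomial occurs, so

$$|(\pi_1L^{n+k}P)(y)|\le M_r(P)(2/r)^{s_k}.$$

By (20) for $L^{k-1}P$, the degree of $\pi_1L^{n+k}P$ is at most $Cs_k$ when $k\ge1$. Combining the last display with (11) and (21) yields

$$0<\|\pi_1L^nP\|_1\le M_r(P)(C/r)^{s_k}.$$

Taking $r>C$ shows that $s_k$ is bounded. So $\alpha(P)$ is finitely supported, and by Remark 1 it vanishes from block $n$ on. In particular $a(L^nP)=0$, so $\pi_1L^nP$ is a nonzero constant. Therefore $u^{\alpha^n(P)}$ is the leading monomial of $\pi_{n+1}P$, as required.

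### Case (b): $\theta\in(0,1)$ is stationary

Put $v=v_n^\theta$. By stationarity, $v(P)$ is the largest weight of any monomial of $P$. Let $\bar P$ be the series formed by the terms of that weight. The series $\bar P$ span an algebra $\mathcal G$, graded by weight, whose nonzero homogeneous elements are exactly the $\bar P$. We also write $v$ for their weights.

The algebra $\mathcal G$ has three properties.

- Its transcendence degree $t$ is at most $n$, by Remark 1.
- The map $\pi_n$ is injective on it, because $\pi_n$ respects weights and $\pi_n\bar P\ne0$.
- The series $T_a\bar P$ is either zero or $\overline{T_aP}$. In the second case,

$$v(\bar P)=[a]+\theta\,v(T_a\bar P).\tag{22}$$

We compare two histories that agree in their latest $j$ values. Let $y,y'$ each consist of $n$ new blocks of variables. Define homomorphisms on $\mathcal G\otimes_{\mathbb R}\mathcal G$ by

$$\chi_j(\varphi\otimes\varphi')=\varphi(u_0,\dots,u_{j-1},y,0,\dots)\,\varphi'(u_0,\dots,u_{j-1},y',0,\dots).$$

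The map $\chi_0$ is injective. An element lies in $\ker\chi_{j+1}$ exactly when its images under all the operators $\sum_{a+a'=c}T_a\otimes T_{a'}$ lie in $\ker\chi_j$. So the kernels are prime ideals that increase with $j$ and are constant after their first equality.

Each strict inclusion lowers the transcendence degree of the image. That degree is $2t$ for $j=0$, and it is always at least $t$, since the image contains a copy of $\mathcal G$. Hence $\ker\chi_n=\ker\chi_{n+1}$. Lemma 2 therefore applies to the induced map from the image of $\chi_n$ to that of $\chi_{n+1}$.

Put $\delta_j\varphi=\chi_j(\varphi\otimes1-1\otimes\varphi)$. For homogeneous $\varphi$ we have $\deg\delta_{n+1}\varphi\le\theta^{-2n}v(\varphi)$. Thus

$$\|\delta_n\varphi\|_1\le C^{v(\varphi)}\|\delta_{n+1}\varphi\|_1=C^{v(\varphi)}\sum_a\|\delta_nT_a\varphi\|_1.$$

The sum has at most $(1+v(\varphi))^m$ nonzero terms. After $C$ is enlarged, some $a$ satisfies

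$$\|\delta_nT_a\varphi\|_1\ge C^{-v(\varphi)}\|\delta_n\varphi\|_1.\tag{23}$$

Suppose that $\delta_n\bar P\ne0$. Starting from $\varphi_0=\bar P$, choose $\varphi_{j+1}=T_{a_j}\varphi_j$ by (23). Put $e_j=v(\varphi_j)$ and $s_k=\sum_{j\le k}e_j$. Each $\varphi_j$ is nonconstant and $\pi_n\varphi_j\ne0$, so $e_j\ge\theta^{n-1}$. Hence $s_k\to\infty$.

We have $\|\delta_n\varphi_k\|_1\le2\|\pi_{2n}\varphi_k\|_1$, and $\pi_{2n}\varphi_k$ has at most $C^{e_k}$ monomials. Let $u^\beta$ be one whose coefficient has largest modulus. This coefficient is the coefficient $c_\alpha$ of $P$ at $\alpha=(a_0,\dots,a_{k-1},\beta)$. By (23),

$$|c_\alpha|\ge\tfrac12C^{-s_k}\|\delta_n\bar P\|_1.\tag{24}$$

Since $\theta<1$, relation (22) bounds $s_k$ in terms of the degree of this monomial:

$$(1-\theta)s_k\le\sum_{j<k}(e_j-\theta e_{j+1})+e_k=\sum_{j<k}[a_j]+[\beta]_\theta\le2|\alpha|.\tag{25}$$

The monomial $u^\alpha$ has maximal weight in $P$, so no proper multiple of it occurs. For $r\ge2$, inequalities (9), (24) and (25) give

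$$\tfrac12\|\delta_n\bar P\|_1\le M_r(P)\Big(C(2/r)^{(1-\theta)/2}\Big)^{s_k}.$$

For large fixed $r$, the right side tends to zero as $k\to\infty$. This is a contradiction.

Hence $\delta_n\bar P=0$, and $\pi_{n+1}\bar P$ does not involve $u_n$. The $\prec_\theta$-leading monomial of $\pi_{n+1}P$ is one of its monomials, which proves the lemma. ∎

## Appendix C

**Proof of Lemma 4.** For real $u$, define an algebra endomorphism of $\mathbb R[x]$ by

$$\vartheta_uP=(T_0^b)^{-1}\big(P\circ f_b(\cdot,u)\big)=P+\sum_{a\ne0}u^a(T_0^b)^{-1}T_a^bP.$$

It preserves $\mathcal C$. By (15), $\deg_b(\vartheta_uP-P)<\deg_bP$ for $P\ne0$. A polynomial fixed by every $\vartheta_u$ is constant, because $f_b(x_1^*,\cdot)$ is dominant.

Let $P_1,\dots,P_l\in E_b$ be linearly independent modulo $\mathcal C$. Then $t_i=\vartheta_uP_i-P_i$ lies in $\mathcal C$. Suppose that a nonzero $R(Z)=\sum c_\beta Z^\beta\in\mathcal C[Z]$ vanishes at $(P_1,\dots,P_l)$. Choose it with least total degree $N\ge1$ and, subject to that, with least $\max_{|\beta|=N}\deg_bc_\beta$.

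The polynomial

$$\sum_\beta\vartheta_u(c_\beta)(Z+t)^\beta-R(Z)$$

is another relation over $\mathcal C$. Its coefficients of degree $N$ are $\vartheta_uc_\beta-c_\beta$, so by minimality it is zero for every $u$. The $c_\beta$ with $|\beta|=N$ are therefore real constants.

Let $\varepsilon_i$ denote the unit multi-indices. For $|\beta|=N-1$, the vanishing of the coefficient of $Z^\beta$ says that

$$c_\beta+\sum_i(\beta_i+1)c_{\beta+\varepsilon_i}P_i$$

is fixed by every $\vartheta_u$, and hence is constant. For some $\beta$, the real coefficients in this sum are not all zero. This contradicts linear independence modulo $\mathcal C$. ∎

## References

[1] M. S. Motahar, S. Veer, and I. Poulakakis, "Composing limit cycles for motion planning of 3D bipedal walkers," in *Proc. IEEE Conf. Decision and Control*, 2016, pp. 6368–6374.

[2] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. IEEE Conf. Decision and Control*, 1999, pp. 2655–2660.

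[3] L. Vu, D. Chatterjee, and D. Liberzon, "Input-to-state stability of switched systems and switching adaptive control," *Automatica*, vol. 43, pp. 639–646, 2007.

[4] T. Alpcan and T. Başar, "A stability result for switched systems with multiple equilibria," *Dyn. Contin. Discrete Impuls. Syst. Ser. A*, vol. 17, pp. 949–958, 2010.

[5] S. Veer and I. Poulakakis, "Ultimate boundedness for switched systems with multiple equilibria under disturbances," arXiv:1809.02750, 2018.

[6] M. Della Rossa, L. N. Egidio, and R. M. Jungers, "Stability of switched affine systems: Arbitrary and dwell-time switching," arXiv:2203.06968, 2022.

[7] J. Piccini, E. August, S. Hafstein, and S. Andersen, "Sufficient stability conditions for a class of switched systems with multiple steady states," arXiv:2306.09757, 2023.

[8] M. Della Rossa and A. Tanwani, "Converse Lyapunov results for stability of switched systems with average dwell-time," arXiv:2405.03560, 2024.

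[9] E. D. Sontag, "Discrete-time polynomial systems with inputs and outputs: Structure, reachability, observability, and minimal realizations," arXiv:2609.36423, 2026 (revised version of a 1976 thesis).

[10] K. S. Chan and H. Tong, "A note on noisy chaos," *J. Roy. Statist. Soc. Ser. B*, vol. 56, pp. 301–311, 1994.

[11] D. Korshunov, "Polynomial contractions of $\mathbb C^d$ and degree growth," arXiv:2605.29386, 2026.

[12] A. A. Ahmadi, M. Krstic, and P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function," in *Proc. IEEE Conf. Decision and Control*, 2011.

[13] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[14] C. Favre and M. Jonsson, "Dynamical compactifications of $\mathbf C^2$," *Ann. of Math.*, vol. 173, 2011.

[15] E. R. Kolchin, "Algebraic groups and algebraic dependence," *Amer. J. Math.*, vol. 90, pp. 1151–1164, 1968.

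[16] Z.-P. Jiang and Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, vol. 37, pp. 857–869, 2001.

[17] E. D. Sontag, *Mathematical Control Theory*, 2nd ed. Springer, 1998, ch. 3.

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed. University of California Press, 1951.
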